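\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{microtype}
\usepackage{hyperref}
\hypersetup{colorlinks=true,allcolors=blue}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\oT}{\overline{T}}
\newcommand{\rd}{\mathrm{rd}}

\begin{document}

\title{Justified Representation with Strategic Voters:\\ A Counting Proof of Impossibility and a Polynomial-Time Mechanism with RAT-Degree at Least $n-5$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give simpler proofs of the main negative and positive results of Ai and Tao (2026) on approval-based elections with \emph{Justified Representation} (JR), with $n$ voters, $m$ candidates, and $k$ seats.
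The negative result says that no randomized rule satisfies both \emph{Ex-Post JR} and \emph{Ex-Ante Strategyproofness} when $k\ge3$, $k$ divides $n$, and $m>k$, even if seats may stay empty.
We prove it for all these parameters at once, using one counting inequality and seven profiles.

The positive results concern the degree of \emph{Risk-Avoiding Truthfulness} (RAT-Degree) under approval-count utilities.
Ai and Tao obtain RAT-Degree at least $n-5$ by exhaustive search and at least $n-7$ in polynomial time.
We replace both constructions by one explicit anonymous JR mechanism, built from bipartite matchings and counting modulo four.
For all $n\ge1$ and $1\le k\le m$, it runs in polynomial time and has RAT-Degree at least $n-5$.
This answers a question that they left open.
\end{abstract}

\section{Introduction}

In an approval-based multiwinner election, each of $n$ voters names the candidates she accepts, and a rule uses these ballots to fill $k$ seats from $m$ candidates.
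A basic fairness requirement in this model is \emph{Justified Representation} (JR), due to Aziz et al.~\cite{aziz2017}.
It forbids the rule to leave $n/k$ voters without any approved winner when they all approve a common candidate.

Representation creates an incentive to free-ride.
A voter who hides her approval of a likely winner appears unrepresented, and may thereby obtain a second winner.
Peters~\cite{peters2018} showed that no deterministic, weakly efficient, proportional rule removes this incentive when $k\ge3$, $k$ divides $n$, and $m>k$.

Ai and Tao~\cite{aitao2026} recently proved an impossibility for randomized JR rules with the same parameters and no efficiency assumption.
Their proof starts with three voters and four candidates.
It replaces the rule by a neutral one, checks that the axioms survive, and determines the lottery of the new rule at certain profiles.
A separate reduction then handles larger elections.

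They also showed that JR is compatible with a strong form of \emph{Risk-Avoiding Truthfulness} (RAT).
The \emph{RAT-Degree} of Hartman, Segal-Halevi, and Tao~\cite{hartman2025} is the least number of other ballots that a voter must know to have a misreport that may help her and cannot hurt her.
Ai and Tao reach $n-5$ through a fixed-point construction over all profiles and the Lov\'asz Local Lemma.
In polynomial time, they reach $n-7$ by combining a derandomized local lemma with a second committee family and a finite-field encoding.
They ask whether $n-5$ is possible in time polynomial in both $n$ and $m$.

\subsection{Our Results}

We first prove the impossibility directly in its general form (Theorem~\ref{thm:impossibility}), which covers both Theorem~3.2 and Corollary~3.3 of~\cite{aitao2026}.
As there, the assumptions are that $k\ge3$, $k$ divides $n$, $m>k$, and the voters share a cardinality-based utility under which two approved winners are better than one.
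Consider groups of voters who share one candidate and also have one candidate each of their own.
Strategyproofness makes the winning probability of the shared candidate at least the sum of the probabilities that the groups would give it separately.
On average, one group gives it probability at least $1/2$, so three groups yield a contradiction.
The proof constructs no auxiliary rule, determines no lottery, and needs no reduction to a base case.

Second, for approval-count utilities and all $n\ge1$ and $1\le k\le m$, we construct an anonymous polynomial-time JR mechanism that fills all $k$ seats and has RAT-Degree at least $n-5$ (Theorem~\ref{thm:rat}).
This implies both Theorem~5.18 and Theorem~5.25 of~\cite{aitao2026} and answers the question above.
The mechanism reads a target set from the ballots by counting modulo four.
From a short list of JR committees, it then takes one with the most members in the target set.
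Given a potentially profitable misreport, five unknown ballots can make the target equal to the manipulator's approval set when she is truthful, and equal to its complement when she misreports.
Apart from the polynomial-time computability of maximum bipartite matchings, the only outside result we use is K\H{o}nig's theorem.

We do not revisit the results of~\cite{aitao2026} on standard voting rules or on private voter identifiers.

\subsection{Related Work}

The closest work is that of Ai and Tao~\cite{aitao2026}, and several of our ingredients come from it.
The profiles in Sect.~\ref{sec:impossibility} are theirs, and our choice of candidate labels is what remains of their symmetrization.
The free-riding deviations and the use of blocks of identical voters go back to Peters~\cite{peters2018}, whose computer-aided base case has fourteen profiles and assumes a proportionality axiom weaker than JR.
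The new step is the counting inequality~\eqref{eq:counting}.

In Sect.~\ref{sec:rat}, we keep Ai and Tao's plan of letting unknown ballots steer the choice within a family of JR committees.
We also keep their use of matchings, their idea of storing a certificate in a ballot, and a case split similar to that of their strict-loss arguments.
Our committee family is different.
An unknown ballot preserves a suitable certificate as soon as it contains one prescribed candidate, so either a set or its complement is always available as a ballot.
This freedom is what lets elementary counting replace the local lemma and the finite fields.

Assigning equal numbers of voters to the winners is the idea behind Monroe's rule~\cite{monroe1995}.
Lemma~\ref{lem:persistence} is a form of Shapley's observation on substitutes and complements in assignment problems~\cite{shapley1962}, and we include a proof.
Priorities computed from the reports were already used to obtain high RAT-Degree in~\cite{hartman2025}.
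Yoshimura~\cite{yoshimura2026} uses a sum modulo three for the same purpose in single-winner elections with three alternatives.

\section{Preliminaries}

There are $n$ voters, a set $C$ of $m$ candidates, and a target size $1\le k\le m$.
A \emph{Ballot} is any subset of $C$, and a \emph{Profile} is a list $\calA=(A_1,\ldots,A_n)$ of ballots.
For $S\subseteq C$, we write $\overline S=C\setminus S$.
For lists of ballots, $+$ denotes concatenation.
A rule is \emph{Anonymous} if its output depends only on the multiset of ballots.

\begin{definition}
A set $W\subseteq C$ satisfies \emph{Justified Representation} at $\calA$ if there is no group of at least $n/k$ voters whose ballots share a candidate and are all disjoint from $W$.
\end{definition}

A voter with true ballot $T$ evaluates an outcome $W$ by a utility $u_T(W)$, whichever ballot she reports.
Except in Sect.~\ref{sec:impossibility}, this is the approval count $u_T(W)=|W\cap T|$.

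\section{The Impossibility for Randomized Rules}\label{sec:impossibility}

\begin{definition}
A \emph{Randomized Rule} $\calM$ maps every profile $\calA$ to a random set $\calM(\calA)$ of at most $k$ candidates.
It satisfies \emph{Ex-Post JR} if this set always satisfies JR at $\calA$.
It satisfies \emph{Ex-Ante Strategyproofness} if, whatever the other ballots are, no report gives a voter higher expected utility than her true ballot.
\end{definition}

The proof follows a single quantity, the probability that one shared candidate wins.

\begin{theorem}[Ai and Tao~\cite{aitao2026}]\label{thm:impossibility}
Let $k\ge3$, $m\ge k+1$, and $n=qk$ for a positive integer $q$.
Let $u_T(W)=f(|W\cap T|)$, where $f:\{0,\ldots,k\}\to\mathbb R$ satisfies $f(2)>f(1)$.
Then, Ex-Post JR and Ex-Ante Strategyproofness cannot both hold for a randomized rule.
\end{theorem}
\begin{proof}
Suppose that both hold for $\calM$.
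Split the voters into $k$ blocks of size $q$, and take distinct candidates $y,x_1,\ldots,x_k$.
For $S\subseteq\{1,2,3\}$, let $\calA_S$ be the profile in which block $i$ reports $\{y,x_i\}$ if $i\in S$ and $\{x_i\}$ otherwise.
By JR, the outcome at $\calA_S$ meets the ballot of every block.
Put
\[
 p_S=\Pr[y\in\calM(\calA_S)].
\]
Exchanging the names $y$ and $x_i$ does not change $\calA_{\{i\}}$, and at least one of these two candidates wins there.
The average of $p_{\{i\}}$ over all choices of $(y,x_1,\ldots,x_k)$ is thus at least $1/2$.
Fix a choice with $p_{\{1\}}+p_{\{2\}}+p_{\{3\}}\ge3/2$.

For $i\in S$, pass from $\calA_S$ to $\calA_{S\setminus\{i\}}$ by letting the voters of block $i$ drop $y$ one after another.
By strategyproofness, no step increases the expected utility of the true ballot $\{y,x_i\}$.
At both ends this utility is $f(1)$ or $f(2)$, and at the last profile $x_i$ always wins.
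Hence,
\[
 \Pr[\{y,x_i\}\subseteq\calM(\calA_S)]\ge p_{S\setminus\{i\}}.
\]
An outcome at $\calA_S$ has at most $k$ members and includes every $x_i$ with $i\notin S$.
If it includes $y$, it therefore includes at most $|S|-1$ of the $x_i$ with $i\in S$.
Summing over $i\in S$ gives
\begin{equation}\label{eq:counting}
 (|S|-1)\,p_S\ge\sum_{i\in S}p_{S\setminus\{i\}}.
\end{equation}
Applying~\eqref{eq:counting} with $|S|=3$ and then with $|S|=2$, we obtain the contradiction
\[
 2\ge2p_{\{1,2,3\}}\ge p_{\{1,2\}}+p_{\{1,3\}}+p_{\{2,3\}}
 \ge2\bigl(p_{\{1\}}+p_{\{2\}}+p_{\{3\}}\bigr)\ge3.\qedhere
\]
\end{proof}

\section{A Polynomial-Time JR Mechanism with High RAT-Degree}\label{sec:rat}

From now on, a \emph{Committee} has exactly $k$ members, and a \emph{Mechanism} maps each profile to a committee.

\begin{definition}[\cite{hartman2025}]
Fix a mechanism $\mu$, a voter with true ballot $T$, and the ballots of some other voters, called known.
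A \emph{Completion} specifies the remaining ballots.
A report $R\ne T$ is \emph{Safe} if it gives the voter at least her truthful utility at every completion, and \emph{Profitable} if it gives her more at some completion.
The \emph{RAT-Degree} $\rd(\mu)$ is the least number of known ballots with which some voter has a safe and profitable report, or $n$ if this never happens.
\end{definition}

Our mechanism has the form $\mu(\calA)=\Phi(\calA,h(\calA))$, where $h$ computes a target set and $\Phi$ selects a JR committee favoring that set.
Section~\ref{sec:anchors} describes the committees that we allow, Sect.~\ref{sec:selection} defines $\Phi$, and Sect.~\ref{sec:target} defines $h$.
Fix an order on $C$ and put $q=\lceil n/k\rceil$, so that $n\le qk$.
The number $q$ stays the same when we consider lists of fewer than $n$ ballots.

\subsection{Costs and Anchors}\label{sec:anchors}

Call the ballots $\varnothing$ and $C$ \emph{Trivial}.
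Throughout, $P$ denotes a list of at most $n$ ballots.

\begin{definition}\label{def:cost}
Give $q$ slots to each candidate of a set $S\subseteq C$.
An \emph{Assignment} places some ballots of $P$ in distinct slots, each in a slot of a candidate that it contains.
The \emph{Cost} $F_P(S)$ is $q|S|$ plus the least number of nontrivial ballots that an assignment leaves unplaced.
\end{definition}

One maximum matching between the nontrivial ballots and the slots computes the cost.
Since $F_P(\varnothing)$ is the number of nontrivial ballots, this matching leaves $F_P(S)-F_P(\varnothing)$ slots unused.
We call this the number of \emph{Free Slots} of $S$ at $P$.

K\H{o}nig's theorem~\cite{konig1931} states that a maximum matching and a minimum vertex cover of a bipartite graph have equal size.
In our graph, a minimum cover consists, for some $X\subseteq S$, of the slots of $S\setminus X$ and the nontrivial ballots meeting $X$.
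Therefore,
\begin{equation}\label{eq:konig}
 F_P(S)=\max_{X\subseteq S}g_P(X),\qquad
 g_P(X)=q|X|+\#\{\text{nontrivial ballots of $P$ disjoint from $X$}\}.
\end{equation}
By Definition~\ref{def:cost} and~\eqref{eq:konig}, adding a candidate raises the cost by an amount between $0$ and $q$.
Adding a ballot raises it by $0$ or $1$, and trivial ballots have no effect.

\begin{definition}
A set $S$ is \emph{Light} at $P$ if $F_P(S)<q(k+1)$.
It \emph{Blocks} a candidate $c\notin S$ at $P$ if $F_P(S\cup\{c\})>F_P(S)$.
An \emph{Anchor} at $P$ is a light set that blocks every candidate outside it.
\end{definition}

The empty set is light, and every light set has at most $k$ members.
We first show that blocking survives the addition of candidates and the deletion of ballots.

\begin{lemma}\label{lem:persistence}
Suppose that $S$ blocks $c$ at $P$.
If $S\subseteq S'\subseteq C\setminus\{c\}$ and $P'$ is a sublist of $P$, then $S'$ blocks $c$ at $P'$.
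\end{lemma}
\begin{proof}
Let $X\subseteq S\cup\{c\}$ attain $F_P(S\cup\{c\})$ in~\eqref{eq:konig}, and let $Y\subseteq S'$ attain $F_{P'}(S')$.
Then,
\[
 g_{P'}(X\cup Y)-g_{P'}(Y)\ge g_P(X)-g_P(X\cap Y)>0.
\]
For the first inequality, each difference is $q|X\setminus Y|$ minus a number of nontrivial ballots meeting $X$.
On the left these are the ballots of $P'$ that miss $Y$, and on the right they are the ballots of $P$ that miss $X\cap Y$, which include the former.
The second inequality holds because $X\cap Y\subseteq S$ and $S$ blocks $c$.
As $X\cup Y\subseteq S'\cup\{c\}$, the lemma follows.
\end{proof}

The \emph{Closure} of a light set $S$ at $P$ is obtained by scanning $\overline S$ in the fixed order and adding each candidate that the current set does not block.
The cost never changes, and a blocked candidate stays blocked by Lemma~\ref{lem:persistence}.
Thus, the closure is an anchor with the same cost as $S$, and it omits every candidate that $S$ blocks.

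\begin{lemma}\label{lem:anchors}
Anchors have the following properties:
\begin{enumerate}
\item[(i)] A committee containing an anchor at a profile satisfies JR at that profile.
\item[(ii)] An anchor at $P$ is an anchor at every sublist of $P$.
\item[(iii)] If $S$ is light at $P$ and $F_P(S\cup X)>F_P(S)$, then some anchor at $P$ omits a member of $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{(i)} Suppose that a committee containing the anchor $Q$ violates JR.
Then, $q$ nontrivial ballots are disjoint from $Q$ and share a candidate $c\notin Q$.
They are unplaced in every assignment for $Q$ and can fill the slots of $c$.
Hence, $Q$ does not block $c$, a contradiction.

\emph{(ii)} Deleting ballots preserves lightness, and it preserves blocking by Lemma~\ref{lem:persistence}.

\emph{(iii)} Add the members of $X$ to $S$ one by one.
Just before the cost first rises, we have a light set that blocks a member of $X$.
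Take its closure.
\end{proof}

The next lemma explains how a ballot can carry an anchor without destroying it, while three further ballots remain almost arbitrary.

\begin{lemma}\label{lem:reserve}
Let $P$ have at most $n-4$ ballots, and let $M\subseteq C$ contain an anchor at $P$.
Suppose that $M$ has at least four free slots at $P$, as is always the case when $|M|=k$.
Then, there are $Q\subseteq M$ and $w_1,w_2,w_3\in C$ such that $Q$ is an anchor at $P+U_1+U_2+U_3+Q$ whenever $w_j\in U_j$ for $j=1,2,3$.
\end{lemma}
\begin{proof}
Any set of cost at least $qk$, and in particular any committee, has at least $qk-(n-4)\ge4$ free slots.
Enlarge the given anchor to a maximal light subset $Q$ of $M$, which is an anchor by Lemma~\ref{lem:persistence}.
If $Q\ne M$, then maximality gives $F_P(Q)\ge q(k+1)-q=qk$.
So $Q$ has at least four free slots, whether or not it equals $M$.

Take four unused slots in an optimal assignment, and let $w_1,w_2,w_3$ be the candidates owning the first three.
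Place $U_1,U_2,U_3$ in these slots and the ballot $Q$ in the fourth.
The four new ballots thus leave the cost of $Q$ unchanged, and they lower the cost of no set.
Hence, $Q$ remains an anchor.
\end{proof}

We now compare a true ballot with a report.
The following lemma says that misreporting can neither force all approved candidates into every anchor nor release the unapproved ones, unless the true ballot does so too.

\begin{lemma}\label{lem:exchange}
Let $k<m$, let $D$ be a list of $n-6$ ballots, let $T$ be a nontrivial ballot, and let $R$ be any ballot.
Put $A=D+T$ and $B=D+R$.
\begin{enumerate}
\item[(i)] If some anchor at $A$ omits a member of $T$, then some anchor at $B$ omits a member of $T$.
\item[(ii)] If some anchor at $B$ omits a member of $\oT$, then some anchor at $A$ omits a member of $\oT$.
\end{enumerate}
\end{lemma}
\begin{proof}
The definition of $g$ gives
\begin{equation}\label{eq:compare}
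 g_A(X)=g_D(X)\le g_B(X)\quad\text{if }X\cap T\ne\varnothing,
 \qquad
 g_A(X)\ge g_B(X)\quad\text{if }X\cap T=\varnothing.
\end{equation}

\emph{(i)} Let $Q$ be an anchor at $A$ and let $c\in T\setminus Q$.
Since $Q$ blocks $c$, any set attaining $F_A(Q\cup\{c\})$ contains $c$.
By~\eqref{eq:compare},
\[
 F_B(Q\cup T)\ge F_A(Q\cup\{c\})>F_A(Q)\ge F_B(Q\setminus T).
\]
In particular, $Q\setminus T$ is light at $B$.
Apply Lemma~\ref{lem:anchors}(iii) with $S=Q\setminus T$ and $X=T$.

\emph{(ii)} Let $Q$ be an anchor at $B$ and let $b\in\oT\setminus Q$.
The set $Q\cap T$ is light at $A$, by~\eqref{eq:compare} and $g_A(\varnothing)<qk$.
Enlarge it to a maximal subset $Y$ of $T$ that is light at $A$.
By Lemma~\ref{lem:anchors}(iii), it suffices to show that $F_A(Y\cup\oT)>F_A(Y)$.
If $Y=T$, this holds because $C$ is not light.

Otherwise, maximality gives $F_A(Y)\ge qk>g_A(\varnothing)$.
A nonempty subset of $T$ therefore attains $F_A(Y)$, and so $F_A(Y)=F_D(Y)$.
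The set $(Y\cup\oT)\setminus\{b\}$ contains both $Y$ and $Q$, and it blocks $b$ at $D$ by Lemma~\ref{lem:persistence}.
Consequently,
\[
 F_A(Y\cup\oT)\ge F_D(Y\cup\oT)>F_D(Y)=F_A(Y).\qedhere
\]
\end{proof}

\subsection{Selecting a Committee for a Target Set}\label{sec:selection}

For a profile $\calA$ and a target set $X\subseteq C$, define $\Phi(\calA,X)$ as follows.
Take those of the sets $\varnothing,X,A_1,\ldots,A_n$ that are light at $\calA$, and form their closures.
Fill each closure to size $k$, using members of $X$ first and otherwise following the fixed order.
Among the resulting committees, return the lexicographically first one with the most members in $X$.

The output always contains an anchor at $\calA$.
Two further properties follow from the definition:
\begin{enumerate}
\item[(S1)] If $X$ is light at $\calA$, then $X\subseteq\Phi(\calA,X)$.
\item[(S2)] If a ballot $Q$ of $\calA$ is an anchor at $\calA$, then every $T\subseteq C$ and every committee $W\supseteq Q$ satisfy
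\[
 u_T(\Phi(\calA,T))\ge u_T(W)\ge u_T(\Phi(\calA,\oT)).
\]
\end{enumerate}
For (S2), note that $Q$ is its own closure and that $u_T(W)=k-|W\cap\oT|$.

The next proposition turns any possible gain into a strict loss, provided that the target is $T$ under truth and $\oT$ under the report.

\begin{proposition}\label{prop:loss}
Let $D$ be a list of $n-6$ ballots, and put $A=D+T$ and $B=D+R$ for ballots $T,R$.
Suppose that
\[
 u_T(\Phi(B+\bfU^*,X'))>u_T(\Phi(A+\bfU^*,X))
\]
for some list $\bfU^*$ of five ballots and some $X,X'\subseteq C$.
Then, there are $Q\subseteq C$ and $w_1,w_2,w_3\in C$ such that
\[
 u_T(\Phi(A+\bfU,T))>u_T(\Phi(B+\bfU,\oT))
\]
for every completion of the form
\begin{equation}\label{eq:completion}
 \bfU=(U_1,U_2,U_3,Q,Z),\qquad w_j\in U_j\ (j=1,2,3),\qquad Z\in\{\varnothing,C\}.
\end{equation}
\end{proposition}
\begin{proof}
The two committees in the hypothesis have equal size and different utilities, so $k<m$ and $T$ is nontrivial.
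The worse committee omits a member of $T$, and the better one omits a member of $\oT$.
By Lemma~\ref{lem:anchors}(ii), they contain anchors at $A$ and $B$, respectively, so both parts of Lemma~\ref{lem:exchange} apply.
Since $k<m$, an anchor omitting a candidate extends to a committee omitting that candidate.
We obtain a committee $V\not\supseteq T$ containing an anchor at $B$, and a committee $W\not\supseteq\oT$ containing an anchor at $A$.

Let $E=D+T+R$, and let $Q_0$ be the closure of $\varnothing$ at $E$.
Then, $F_E(Q_0)=F_E(\varnothing)\le n-4$, which gives $|Q_0|\le k-1$.
A completion of the form~\eqref{eq:completion} has at most four nontrivial ballots.
Hence, every subset of $Q_0$ has cost at most $n$, and is light, at both $A+\bfU$ and $B+\bfU$.
There are three cases.

First, suppose that $T\subseteq Q_0$.
Take $Q,w_1,w_2,w_3$ from Lemma~\ref{lem:reserve} with $P=B$ and $M=V$, so that $Q$ is an anchor at $B+\bfU$.
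By (S1) and (S2),
\[
 u_T(\Phi(A+\bfU,T))=|T|>u_T(V)\ge u_T(\Phi(B+\bfU,\oT)).
\]

Next, suppose that $\oT\subseteq Q_0$.
Take $Q,w_1,w_2,w_3$ from Lemma~\ref{lem:reserve} with $P=A$ and $M=W$, so that $Q$ is an anchor at $A+\bfU$.
By (S2) and (S1),
\[
 u_T(\Phi(A+\bfU,T))\ge u_T(W)>k-|\oT|=u_T(\Phi(B+\bfU,\oT)).
\]

Finally, suppose that there are $c\in T\setminus Q_0$ and $b\in\oT\setminus Q_0$.
Extend $Q_0$ to a set $M\subseteq C\setminus\{b,c\}$ of size $k-1$.
It suffices to choose $Q\subseteq M$ and $w_1,w_2,w_3$ so that $Q$ is an anchor at both $A+\bfU$ and $B+\bfU$, since (S2) then gives
\[
 u_T(\Phi(A+\bfU,T))\ge u_T(M\cup\{c\})>u_T(M\cup\{b\})\ge u_T(\Phi(B+\bfU,\oT)).
\]
If $M$ has at least four free slots at $E$, apply Lemma~\ref{lem:reserve} with $P=E$ and then Lemma~\ref{lem:anchors}(ii).
Otherwise, fix an optimal assignment for $M$ at $E$ with at most three unused slots.
Put $Q=M$, and choose $w_1,w_2,w_3$ so that $w_j$ owns the $j$th unused slot whenever that slot exists.
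The ballots $U_1,U_2,U_3$ can fill these slots.
Deleting $R$ or $T$ from $E$ vacates at most one more slot, which the ballot $Q$ can fill.
At each of $A+\bfU$ and $B+\bfU$, all slots of $M$ can thus be filled from the $n-1$ ballots other than $Z$.
So $M$ has cost at most $n-1<qk$ at both profiles.
Every set of size $k$ has cost at least $qk$, and hence $M$ is an anchor at both.
\end{proof}

\subsection{Computing the Target Set}\label{sec:target}

It remains to make the target equal to $T$ under truth and to $\oT$ under the report.
The idea is to count modulo four.
If the other ballots contribute twice the indicator vector of $T$, then the high bits of the total show $T$, the low bits show the submitted ballot, and the two can be compared.
To respect the constraints $w_j\in U_j$, we count each ballot only up to complementation.

Fix a candidate $c_0$ and put $C'=C\setminus\{c_0\}$.
For $S\subseteq C$, let $S^\circ$ be whichever of $S$ and $\overline S$ omits $c_0$.
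Write $S^{[j]}=S$ for even $j$ and $S^{[j]}=\overline S$ for odd $j$.
Given a profile $\calA$, let $s(c)\in\{0,1,2,3\}$ be the residue of $|\{i:c\in A_i^\circ\}|$ modulo four, and put
\[
 H=\{c\in C':s(c)\ge2\},\qquad L=\{c\in C':s(c)\text{ is odd}\}.
\]
If both sets are empty, reset both to $C'$.
Let $e$ be the number of empty ballots and let $a$ be the number of ballots containing $c_0$.
Define
\[
 h(\calA)=
 \begin{cases}
 H^{[e]},&H=L,\\
 H^{[e+1]},&H\ne L\text{ and }H\ne\varnothing,\\
 L^{[a]},&H\ne L\text{ and }H=\varnothing.
 \end{cases}
\]

\begin{lemma}\label{lem:target}
Let $D$ be a list of $n-6$ ballots, let $T$ be a nontrivial ballot, and let $R\ne T$.
For all $Q\subseteq C$ and $w_1,w_2,w_3\in C$, some completion $\bfU$ of the form~\eqref{eq:completion} satisfies
\[
 h(D+T+\bfU)=T,\qquad h(D+R+\bfU)=\oT.
\]
\end{lemma}
\begin{proof}
For $z\in\{0,1,2,3\}^{C'}$, let $U_j$ be the set $\{c\in C':z(c)\ge j\}$ or its complement in $C$, whichever contains $w_j$.
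Together, $U_1,U_2,U_3$ contribute $z$ to $s$, and $Z$ contributes nothing.
We can therefore give the contribution $y$ of $D+\bfU$ any value modulo four, with $Z$ still unchosen.

The set $T^\circ$ is nonempty; let $t$ be its indicator vector.
Choose $y$ from the following table, where $\mathbf 1_c$ is the indicator vector of an arbitrary $c\in C'\setminus T^\circ$:
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|c|c|c|l}
 \text{Case}&y&(H,L)\text{ under }T&(H,L)\text{ under }R&\text{Effect of the report}\\\hline
 R\notin\{\varnothing,\oT\}&2t&(T^\circ,T^\circ)&(T^\circ,R^\circ)&e\text{ is unchanged}\\
 R=\oT&0&(\varnothing,T^\circ)&(\varnothing,T^\circ)&a\text{ changes by one}\\
 R=\varnothing,\ T^\circ\ne C'&2t+\mathbf 1_c&(T^\circ,T^\circ\cup\{c\})&(T^\circ,\{c\})&e\text{ changes by one}\\
 R=\varnothing,\ T^\circ=C'&3t&(T^\circ,T^\circ)&(T^\circ,T^\circ)&e\text{ changes by one}
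\end{array}
\]
In the first row, $R^\circ\ne T^\circ$.
In the last row, the truthful profile has $s=0$, so the reset applies.
In every row, the two values of $h$ are thus $T$ and $\oT$ in some order.
Switching $Z$ between $\varnothing$ and $C$ preserves $s$ and changes each of $e$ and $a$ by one, so it complements both values.
One of the two choices of $Z$ gives the required order.
\end{proof}

The complete mechanism is $\mu(\calA)=\Phi(\calA,h(\calA))$.

\begin{theorem}\label{thm:rat}
Let $n\ge1$ and $1\le k\le m$, with approval-count utilities.
The mechanism $\mu$ is anonymous, returns a JR committee of size $k$ in time polynomial in $n$ and $m$, and has $\rd(\mu)\ge n-5$.
\end{theorem}
\begin{proof}
Both $h$ and $\Phi$ depend on the profile only through its multiset of ballots.
The output contains an anchor, so it satisfies JR by Lemma~\ref{lem:anchors}(i).
Computing $h$ requires only counting.
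Computing $\Phi$ requires at most $n+2$ closures, and hence $O(nm)$ maximum matchings in graphs with at most $n+qm$ vertices.

The bound on $\rd(\mu)$ is vacuous for $n\le5$, so let $n\ge6$.
Suppose that a voter with true ballot $T$ knows at most $n-6$ other ballots and has a profitable report $R$.
Then, $T$ is nontrivial.
Take a completion at which $R$ gains.
Let $\bfU^*$ consist of five of its ballots, and let $D$ consist of its other ballots together with the known ones.
Proposition~\ref{prop:loss} applies and supplies $Q,w_1,w_2,w_3$.
For these, Lemma~\ref{lem:target} supplies a list $\bfU$ with
\[
 u_T(\mu(D+T+\bfU))=u_T(\Phi(D+T+\bfU,T))>u_T(\Phi(D+R+\bfU,\oT))=u_T(\mu(D+R+\bfU)).
\]
Replacing $\bfU^*$ by $\bfU$ changes only unknown ballots, so $R$ is not safe.
\end{proof}

\section{Future Work}

When $k\ge3$, $k$ divides $n$, and $m>k$, Theorem~\ref{thm:impossibility} bounds the RAT-Degree of every JR mechanism by $n-1$.
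For these parameters, the best possible value therefore lies between $n-5$ and $n-1$, and we do not determine it.
Our construction spends three unknown ballots on the residues, one on the anchor, and one on a parity bit.
Letting a single ballot serve two of these purposes may narrow the gap.

The mechanism $\mu$ is designed only for JR and RAT-Degree, and we claim no monotonicity or Pareto efficiency for it.
It would be interesting to know how much RAT-Degree must be given up to obtain such properties, or the stronger representation axioms about which Ai and Tao also ask.

\end{document}
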